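# THE PRICE OF ADAPTIVE TASK ORDER: MINIMAX REGRET OF FIXED-RANK LIFELONG LINEAR BANDITS ON THE BALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In generalized lifelong linear bandits, $M$ tasks share an unknown $k$-dimensional subspace of $\mathbb R^d$, and the environment decides which task is played in each of $T$ rounds. Feel-good Thompson sampling has regret $\widetilde O(d\sqrt{kT}+\sqrt{dkMT})$, and the best known lower bound is $\Omega(d\sqrt{kT}+k\sqrt{MT})$. We show that neither is the right rate when the action set is the unit ball and the task order may depend on the task parameters and on past rewards. For every fixed $k$, all $d\ge2$ and all $M\le T$, the minimax regret is, up to logarithmic factors,

$$\min\Big\{T,\ d\sqrt T+\sqrt{MT}+M^{1/3}\sqrt{dT}+M\sqrt d\Big\}.$$

The last two terms are new. They arise already at rank one, with tasks that arrive one after another and only choose when to leave. The upper bound holds for arbitrary interleavings, needs no task diversity, and is attained in polynomial time. We do not determine the optimal dependence on $k$.

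## 1 INTRODUCTION

A learner facing many related bandit tasks hopes to pay for their common structure only once. The usual models fix the schedule: tasks run in parallel (Yang et al., 2020; Hu et al., 2021) or in consecutive blocks of equal length (Yang et al., 2022). Fan & Gu (2023) proposed a generalized lifelong model, in which the environment names the active task in every round. They bounded the regret of their algorithm FGTS.LP by $\widetilde O(d\sqrt{kT}+\sqrt{dkMT})$. Their lower bound, $\Omega(d\sqrt{kT}+k\sqrt{MT})$, is inherited from the parallel model.

Neither bound charges anything for the schedule. Yet if tasks are users, the time a user stays can depend on that user's preferences and experience. The users who remain are then a selected sample. This suggests a question:

**Can the order of the tasks alone make a shared representation harder to learn?**

We show that it can, and we find its cost on the unit ball at fixed rank.

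**Theorem 1.1** (Lower Bound (informal)). *Let the action set be the unit ball, with $k=1$, $d\ge2$ and $M\le T$. If each task may leave at a time that depends on its own parameter and history, every algorithm has worst-case regret*

$$\Omega\Big(\min\big\{T,\ M^{1/3}\sqrt{dT}+M\sqrt{d/\log(2T)}\big\}\Big).$$

**Theorem 1.2** (Upper Bound (informal)). *On the unit ball and for fixed $k$, a polynomial-time algorithm has regret $\widetilde O(d\sqrt T+\sqrt{MT}+M^{1/3}\sqrt{dT}+M\sqrt d)$ against every adaptive task order.*

For fixed $k$ on the ball, these results have three consequences.

- Both earlier bounds are polynomially loose. At $M=d^2$ and $T\ge d^3$ they read $d\sqrt T$ and $d^{3/2}\sqrt T$, whereas the minimax regret is $\widetilde\Theta(d^{7/6}\sqrt T)$.
- For long horizons, about $d^3$ tasks are necessary and sufficient to reach the regret $\sqrt{MT}$ of a learner who knows the representation. For a fixed order and tasks of a known common norm, about $d^2$ suffice.
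- When $T\le M\sqrt{d/\log(2T)}$, the regret is linear in $T$, even if $M$ is an arbitrarily large polynomial in $d$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_V$ for the orthogonal projection onto $V$. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $\log(edT)$, and "for fixed $k$" allows constants to depend on $k$.

## 2 RELATED WORK

**Shared Representations with a Fixed Order.** Yang et al. (2020) and Hu et al. (2021) proved the lower bound $\Omega(d\sqrt{kT}+k\sqrt{MT})$. Hu et al. obtained regret $\widetilde O(d\sqrt{kT}+\sqrt{dkMT})$ for parallel tasks. Yang et al. (2022) matched the lower bound on the ball, under assumptions that include unit-norm tasks. Duong et al. (2024; 2026) studied consecutive tasks without diversity. For ellipsoids and task norms bounded below, their latest bound is $\widetilde O(k\sqrt{MT}+dT^{2/3}+d^2M+kT/M)$.

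**Generalized Lifelong Bandits.** The closest work is Fan & Gu (2023, Corollary 5.4 and Proposition 5.4), which builds on Zhang (2021) and allows general action sets. Their protocol lets an adversary select the reward function round by round, although their covering argument is written for a given sequence of task indices. We study the adaptive reading of that protocol. Our new lower bound does not apply to orders fixed in advance.

**Adaptive Environments and Selection.** Jin (2026) showed that adaptively chosen finite action sets increase the regret of a single linear bandit. Our action set never changes. Bias from informative dropout is a classical topic in statistics (Diggle & Kenward, 1994). Our departure rule is an instance of the splitting of posterior beliefs of Aumann & Maschler (1995).

## 3 THE MODEL

### 3.1 PROBLEM SETUP

The agent knows $d$, $k\le d$ and $M\le T$. The task parameters are fixed before play.

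**Assumption 3.1.** *There is a matrix $B\in\mathbb R^{d\times k}$ with orthonormal columns such that $\theta_m=Bw_m$ and $\|w_m\|\le1$ for all $m\le M$.*

In round $t$, a scheduler announces a task $m_t$. It may use the parameters, the whole past and its own randomness. The agent then plays an action with $\|a_t\|\le1$ and observes $r_t$.

**Assumption 3.2.** *The reward satisfies $|r_t|\le1$. Its conditional mean, given everything that precedes it, is $\langle a_t,\theta_{m_t}\rangle$.*

We define

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(\|\theta_{m_t}\|-\langle a_t,\theta_{m_t}\rangle\big).$$

The minimax regret is the infimum over algorithms of the largest expected regret over parameters, schedulers and reward distributions.

### 3.2 SPECIFIC EXAMPLES

#### 3.2.1 FIXED ORDERS

An order is *fixed* if $m_1,\dots,m_T$ are chosen before play. This covers the parallel and consecutive models.

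#### 3.2.2 A DEPARTURE RULE

Our lower bound uses the following scheduler, for rewards in $\{\pm1\}$ and task norms at most $1/2$. Given $\kappa\in(0,1)$, define the odd functions

$$c(s)=\max\{-\kappa,\min\{\kappa,s\}\},\qquad g(s)=\frac{s-c(s)}{1-\kappa}.$$

Tasks arrive in the order $1,2,\dots$. The active task keeps a score $\psi$, initially zero. After a round with mean reward $f$ and realized reward $r$, it computes

$$\psi'=\frac{\psi+rf}{1+rf\psi}\qquad\text{and leaves with probability}\qquad\frac{\kappa+c(\psi')}{1+\psi'}.\tag{1}$$

If it stays, its score becomes $g(\psi')$. Task $M$ never leaves.

Scores remain in $(-1,1)$. The probability of staying is $(1-\kappa)(1+g(\psi'))/(1+\psi')\ge0$, so the rule is well defined. It uses no information about other tasks.

## 4 RESERVOIR POWER ITERATION

### 4.1 ESTIMATES, STREAMS AND RESERVOIRS

Let $L=\lceil\log(edT)\rceil$, $K=320kL$, $\alpha=M^{-1/3}/4$ and $\beta=K^{3/2}\sqrt d$. For a large absolute constant $C_1$, put

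$$\gamma=\sqrt{\frac{K^2M+K^5(d^2+dM^{2/3})}{T}},\qquad \Lambda=C_1K^3L\Big(\frac{d^2+dM^{2/3}}{\gamma}+\frac{dM}{\beta}\Big).\tag{2}$$

The algorithm grows a subspace $V$ with orthonormal basis $e_1,e_2,\dots$. Each round $s$ produces a measurement $y_s$ with weight $\delta_s$. The active task is estimated by

$$\tilde\theta=\sum_j\frac{\sum_s\delta_s\langle y_s,e_j\rangle}{1+\sum_s\delta_s}\,e_j,\qquad\hat\theta=\frac{\tilde\theta}{\max\{1,\|\tilde\theta\|\}}.\tag{3}$$

Here $s$ ranges over that task's earlier rounds since $e_j$ joined the basis.

The *level* $\rho$ is the least element of $\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$ with $\rho\ge\|\hat\theta\|$. A *stream* is a pair $(m,\rho)$, so there are at most $2ML$ streams.

Time is divided into phases, and phases into batches. The *age* of a stream counts its rounds in the current batch, including the present one. At age $i$ we use

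$$\gamma_i=\gamma+\beta/i,\qquad\lambda_i=\frac1{\max\{\gamma_i,\rho\}},\qquad\delta_i=\lambda_i\gamma_i\le1,\qquad h_i=\max\{1,\alpha i\}.$$

A subscript $t$ denotes the value used in round $t$. Each stream owns a vector $R$, its *reservoir*, which stores measurements and releases them gradually.

### 4.2 THE ALGORITHM

---

**Algorithm 1** Reservoir Power Iteration

**Initialize.** Let $V$ be the first coordinate axis if $d\ge K$, and $V=\mathbb R^d$ otherwise. Start a phase.

**To start a phase,** draw $Z\in\mathbb R^{d\times K}$ with independent standard Gaussian entries. Set $W=W_0=P_{V^\perp}Z/\sqrt d$ and start a batch.

**To start a batch,** set the matrix $G$, the scalar $S$, and all ages and reservoirs to zero. Let $F$ be the column span of $[W_0,W]$, and let $E=V+F$.

**In each round:**

1. Receive the task and compute $\hat\theta$, the stream and its age $i$. Set $u=\hat\theta/\|\hat\theta\|$, or $u=e_1$ if $\hat\theta=0$.
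2. Draw independent uniform unit vectors $\zeta\in E\cap u^\perp$ and $\zeta'\in V^\perp$, using zero for a trivial space. Let $n,n'$ be the dimensions of these spaces. Play
$$a=\sqrt{1-\delta_i/2}\,u+\sqrt{\delta_i/8}\,(\zeta+\zeta').$$
3. Observe $r$ and form
$$y=r\Big(\frac{u}{\sqrt{1-\delta_i/2}}+n\sqrt{8/\delta_i}\,\zeta\Big),\qquad z=rn'\sqrt{8/\delta_i}\,\zeta'.$$
4. Set $q=R/h_i$ and update
$$G\leftarrow G+zq^\top,\qquad S\leftarrow S+\tfrac dK\,y^\top W_0W_0^\top q,\qquad R\leftarrow R-q+\lambda_iP_Fy.$$
5. If $S\ge\Lambda$, end the batch and set $W\leftarrow W+GW/\Lambda$. Then:
   - If $\|W\|<8$, start a batch.
   - Otherwise, append a top left singular vector of $W$ to the basis of $V$ (unless $\dim V=K$), and start a phase.

---

The action is feasible because $\zeta+\zeta'$ is orthogonal to $u$ and has norm at most two. At all times $F\subseteq V^\perp$ and $\dim E\le3K$. The algorithm uses only sampling and standard linear algebra, and runs in time polynomial in $d$ and $T$.

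### 4.3 COMPARISON WITH EXISTING ALGORITHMS

**Comparison with FGTS.LP.** That algorithm samples from a cover of all representations and task vectors. Algorithm 1 uses the curvature of the ball, as in Rusmevichientong & Tsitsiklis (2010). It bounds regret by a squared estimation error, in the spirit of Foster & Rakhlin (2020).

**Comparison with Spectral Methods.** Step 5 is a block version of Oja's iteration (Oja, 1982; see also Hardt & Price, 2014). The gain from adaptive probing is known from Lattimore & Hao (2021) and Huang et al. (2021). Growing a feature space follows Balcan et al. (2015), and bounding its dimension by a volume argument follows Cao et al. (2022). The new component is the reservoir, which limits the bias a scheduler can create.

## 5 MAIN RESULTS

**Theorem 5.1** (Upper Bound). *Under Assumptions 3.1 and 3.2, for every scheduler, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le\widetilde O\Big(k\sqrt{MT}+k^{5/2}\big(d\sqrt T+M^{1/3}\sqrt{dT}\big)+k^{7/2}M\sqrt d\Big).$$

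The two terms absent from earlier work cannot be removed.

**Theorem 5.2** (Lower Bound). *Let $d\ge2$ and $M\le T$. Use rewards in $\{\pm1\}$ and the rule (1) with $\kappa=M/(16T)$. There is $\Delta\in(0,1/2]$, depending only on $d,M,T$, such that every algorithm has a rank-one instance with all $\|\theta_m\|=\Delta$ on which*

$$\mathbb E[\mathrm{Regret}(T)]\ge\Omega\Big(\min\big\{T,\ M^{1/3}\sqrt{dT}+M\sqrt{d/\log(2T)}\big\}\Big).$$

### 5.1 IMPLICATIONS FOR FIXED RANK

Combining these theorems with the classical bounds in Lemma D.3 and the trivial bound $2T$ gives the minimax rate.

**Corollary 5.1.** *For fixed $k$, $d\ge2$ and $M\le T$, the minimax regret on the unit ball under adaptive task order is*

$$\widetilde\Theta\Big(\min\big\{T,\ d\sqrt T+\sqrt{MT}+M^{1/3}\sqrt{dT}+M\sqrt d\big\}\Big).$$

| Number of tasks | Earlier lower bound | Minimax regret | FGTS.LP bound |
|---|---|---|---|
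| $M\le d^{3/2}$ | $d\sqrt T$ | $d\sqrt T$ | $d\sqrt T+\sqrt{dMT}$ |
| $d^{3/2}\le M\le d^3$ | $d\sqrt T+\sqrt{MT}$ | $M^{1/3}\sqrt{dT}$ | $\sqrt{dMT}$ |
| $M\ge d^3$ | $\sqrt{MT}$ | $\sqrt{MT}$ | $\sqrt{dMT}$ |

Table 1: Rates on the ball for fixed $k$ and $T\ge\max\{d^2,dM\}$, up to logarithms.

The next result confirms that adaptivity causes the new terms. It applies to the very parameters used in Theorem 5.2.

**Proposition 5.1** (Fixed Orders). *Suppose also that the order is fixed and all tasks have the same known norm. For fixed $k$, a retuned Algorithm 1 has expected regret $\widetilde O(d\sqrt T+\sqrt{MT})$.*

## 6 CONCLUSION AND FUTURE WORK

On the ball and at fixed rank, the term $\sqrt{dMT}$ in the lifelong bound of FGTS.LP can be replaced by $\sqrt{MT}+M^{1/3}\sqrt{dT}+M\sqrt d$. Under adaptive task order, the resulting bound, capped at $T$, is optimal up to logarithms. Our bounds differ by polynomial factors in $k$, and the upper bound uses curvature. The sharp dependence on $k$ and the rate for general fixed action sets remain open.

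## A PROOF SKETCH

This section gives intuition only. Complete proofs follow.

**Upper bound.** Products of past and fresh measurements estimate the second moment of the tasks outside $V$. Past measurements are retained for a fraction $\alpha$ of a task's age. The accumulated squared error must reach about $d\sqrt{M/\alpha}$ to overcome noise, and about $\alpha Md$ to overcome selection bias. The two balance at $\alpha=M^{-1/3}$.

**Lower bound.** Let $\theta_m=\pm\Delta b$. A reward reveals information about $b$ only to the extent that the sign could be predicted if $b$ were known. The posterior mean of that sign takes steps of size $\Delta/\sqrt d$, while rule (1) pulls it toward zero at speed $\kappa$. Its typical size is therefore $\Delta^2/(d\kappa)$. The total information is about $T\Delta^6/(d^3\kappa^2)$, which stays bounded up to $\Delta\approx M^{1/3}\sqrt{d/T}$.

## B FULL PROOF OF THEOREM 5.1

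Let $\mathbb E_t$ condition on everything through step 1 of round $t$. Quantities known at that point are *predictable*. A vector $\xi_t$ is $\sigma_t^2$-*sub-Gaussian* if $\mathbb E_te^{\langle v,\xi_t\rangle}\le e^{\sigma_t^2\|v\|^2/2}$ for all $v$.

We call an event *likely* if it fails with probability at most $4e^{-10L}$. The proof uses $O((dT)^4)$ such events, so they all hold with probability $1-O(1/T)$. We call their intersection the *good event*. Until $C_1$ is chosen in Lemma B.4, hidden constants do not depend on it.

**Lemma B.1** (Concentration). *Start at a stopping time, at which two subspaces of dimensions $n_1,n_2$ are known. Let $\xi_t$ lie in the first and be $\sigma_t^2$-sub-Gaussian. Let $b_t$ lie in the second, with $b_t,\sigma_t$ predictable. For fixed $Q>0$, it is likely that for all $\tau$,*

$$\sum_{t\le\tau}\sigma_t^2\|b_t\|^2\le Q\quad\Longrightarrow\quad\Big\|\sum_{t\le\tau}\xi_tb_t^\top\Big\|\lesssim\sqrt{Q(n_1+n_2+L)}.$$

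*Proof.* Fix unit vectors $v,v'$. Apply Ville's inequality to the exponential supermartingale of $\sum_t\langle v,\xi_t\rangle\langle v',b_t\rangle$. This sum exceeds $s$ at a time satisfying the hypothesis with probability at most $e^{-s^2/(2Q)}$. Take a union bound over $1/4$-nets of the two unit spheres, which give at most $9^{n_1+n_2}$ pairs. The operator norm is at most twice the maximum over these pairs. $\square$

Write $\theta_t=\theta_{m_t}$, and call $x_t=P_{V^\perp}\theta_t$ the *residual*.

**Lemma B.2** (One Round). *The vector $y_t-P_E\theta_t$ is $O(K/\delta_t)$-sub-Gaussian, and $z_t-x_t$ is $O(d/\delta_t)$-sub-Gaussian. Moreover,*

$$\mathbb E_t\big[\|\theta_t\|-\langle a_t,\theta_t\rangle\big]\le2\gamma_t+9\lambda_t\|\theta_t-\hat\theta_t\|^2.\tag{4}$$

*Proof.* The vectors $\zeta,\zeta'$ are independent and symmetric, with $n\,\mathbb E\zeta\zeta^\top=P_{E\cap u^\perp}$ and $n'\,\mathbb E\zeta'\zeta'^\top=P_{V^\perp}$. Hence $\mathbb E_ty_t=P_E\theta_t$ and $\mathbb E_tz_t=x_t$. A uniform unit vector in dimension $n$ has marginals with sub-Gaussian norm $O(n^{-1/2})$. Multiplying by $r$, where $|r|\le1$, and centering increases such a norm by at most a constant factor. This proves the first claim.

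Drop the index on $\theta$ and put $\varepsilon=\|\theta-\hat\theta\|$. The left side of (4) is at most $\|\theta\|-\langle u,\theta\rangle+\delta_t\|\theta\|/2$. We have

$$\|\theta\|-\langle u,\theta\rangle\le2\varepsilon,\qquad\delta_t\|\theta\|\le\delta_t\rho+\lambda_t\gamma_t\varepsilon\le2\gamma_t+\lambda_t\varepsilon^2.$$

If $\rho\le\gamma_t$, then $2\varepsilon\le\gamma_t+\lambda_t\varepsilon^2$, and (4) follows.

Otherwise $\lambda_t=1/\rho$. Also $\|\hat\theta\|>\rho/2$, because $\rho>\gamma\ge1/T$. If $\varepsilon\ge\rho/4$, then $2\varepsilon\le8\lambda_t\varepsilon^2$. If $\varepsilon<\rho/4$, then $\langle u,\theta\rangle\ge\rho/4$, so

$$\|\theta\|-\langle u,\theta\rangle=\frac{\|P_{u^\perp}\theta\|^2}{\|\theta\|+\langle u,\theta\rangle}\le2\lambda_t\varepsilon^2.$$

Both cases give (4). $\square$

**Lemma B.3** (Error Inside $V$). *On the good event, $\sum_t\lambda_t\|P_V\theta_t-\hat\theta_t\|^2\lesssim K^2L^2M/\gamma$.*

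*Proof.* Fix a task and a basis vector $e_j$. Let $D$ be the sum of weights in (3). Each term $\delta_s\langle y_s-\theta_s,e_j\rangle$ is $O(K\delta_s)$-sub-Gaussian. Apply Lemma B.1 for each dyadic range of $1+D$. It shows that the squared error in this coordinate is always $O(KL/(1+D))$.

The sum of $\delta_t/(1+D)$ over the task's rounds is at most $2\log(1+T)$. Projection onto the ball does not increase the error. Sum over at most $MK$ pairs and use $\lambda_t\le\delta_t/\gamma$. $\square$

If $d<K$, all residuals vanish and there is a single batch, so the next two lemmas are not needed. Assume now that $d\ge K$.

Within a phase, let $U$ be the column span of $P_{V^\perp}B$. It is determined before $Z$ is drawn. For $N\ge n$, the singular values of a standard Gaussian $N\times n$ matrix lie within $\sqrt n+s$ of $\sqrt N$, except with probability $2e^{-s^2/2}$ (Vershynin, 2012, Corollary 5.35). Taking $s=\sqrt K/4$, it is likely that

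$$\|W_0\|\le3,\qquad\tfrac14\|x\|^2\le\tfrac dK\|W_0^\top x\|^2\le\tfrac94\|x\|^2\quad\text{for all }x\in U.\tag{5}$$

**Lemma B.4** (One Batch). *For sufficiently large $C_1$, the following holds on the good event. Every batch has $\sum_t\lambda_t\|x_t\|^2\le14\Lambda$. When a batch ends, $G=AP_F+D$, where $A\succeq0$ has range in $U$ and*

$$\operatorname{tr}A\ge\frac\Lambda5,\qquad\|D\|\le\frac{\Lambda}{40K},\qquad\|P_UD\|\le\frac{\Lambda}{40\sqrt{dK}}.\tag{6}$$

*Proof.* All sums over $t$ run through the batch so far. Put $\ell=\sum_t\lambda_t\|x_t\|^2$. Steps 1–3 hold simultaneously at all times with $\ell\le14\Lambda$.

*Step 1: one reservoir.* Consider a stream with residual $x$. The sequences $\lambda_i$, $h_i$ and $1/\gamma_i$ are deterministic and nondecreasing, while $\lambda_i/i$ is nonincreasing. Thus $\omega_i=\sum_{j\le i}\lambda_j$ satisfies $i\lambda_i\le2\omega_i$.

Let $\nu_j=\lambda_jP_F(y-x)$ be the noise deposited at age $j$. It is $O(K\lambda_j/\gamma_j)$-sub-Gaussian. With $c_{ij}=\prod_{l=j+1}^i(1-1/h_l)$, the reservoir after age $i$ is

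$$R_i=p_iP_Fx+N_i,\qquad p_i=\sum_{j\le i}c_{ij}\lambda_j,\qquad N_i=\sum_{j\le i}c_{ij}\nu_j.$$

Induction gives $p_i\le h_i\lambda_i$. Hence $\sum_jc_{ij}^2\lambda_j/\gamma_j\le h_i\lambda_i/\gamma_i$.

Fix a stream and a value of $i$. Give a round the coefficient $c_{ij}$ if it is the stream's $j$-th round with $j\le i$, and zero otherwise. These coefficients are predictable under any scheduler. Applying Lemma B.1 for every stream and every $i$ gives

$$\|N_i\|^2\lesssim K^2h_i\lambda_i/\gamma_i.\tag{7}$$

Evaluating each stream at its current age, define

$$A=\sum_{\text{streams}}(\omega_i-p_i)\,xx^\top\succeq0.\tag{8}$$

For $i\ge4$ we have $h_i\le i/4$, so $p_i\le\omega_i/2$. For $i\le3$ we have $p_i\le i/\beta\le3$. Since $12ML\le\Lambda$,

$$\operatorname{tr}A\ge\ell/2-6ML\ge(\ell-\Lambda)/2.\tag{9}$$

*Step 2: selection bias.* Everything deposited in a reservoir has either been released or is still there. So $H=\sum_tx_tq_t^\top$ satisfies the exact identity

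$$H-AP_F=\sum_tx_t\nu_t^\top-\sum_{\text{streams}}xN_i^\top.\tag{10}$$

By Lemma B.1, the first sum has norm $O(K\sqrt{\Lambda/\gamma})$.

For the second sum, put $\eta=1/\beta+\alpha/\gamma$. Then $h_i/\gamma_i\le i\eta$, so (7) gives $\|N_i\|\lesssim K\sqrt{\eta\omega_i}$. By Cauchy–Schwarz, this sum has norm $O(K\sqrt{ML\eta\ell})$. Substituting (2) yields

$$\|H-AP_F\|\lesssim K\sqrt{\Lambda(1/\gamma+ML\eta)}\lesssim\frac{\Lambda}{\sqrt{C_1dK}}.\tag{11}$$

*Step 3: fresh noise.* By Step 1, a release at age $i$ obeys

$$\frac{\|q\|^2}{\delta_i}\lesssim\frac{\lambda_i\|x\|^2}{\gamma_i}+\frac{K^2}{h_i\gamma_i^2}\le\frac{\lambda_i\|x\|^2}{\gamma}+\frac{K^2}{\alpha i\gamma^2}.$$

Summing and using (2), we get

$$\sum_t\frac{\|q_t\|^2}{\delta_t}\lesssim Q_0:=\frac\Lambda\gamma+\frac{K^2L^2M}{\alpha\gamma^2},\qquad d\sqrt{Q_0}\lesssim\frac{\Lambda}{K\sqrt{C_1}}.\tag{12}$$

The vector $q_t$ is predictable, and $G-H=\sum_t(z_t-x_t)q_t^\top$. Likewise,

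$$S-\tfrac dK\operatorname{tr}(W_0^\top HW_0)=\tfrac dK\sum_t(y_t-P_E\theta_t)^\top W_0W_0^\top q_t.$$

Three applications of Lemma B.1 give

$$\|G-H\|\lesssim d\sqrt{Q_0},\qquad\|P_U(G-H)\|\lesssim\sqrt{dKQ_0},\qquad\Big|S-\tfrac dK\operatorname{tr}(W_0^\top HW_0)\Big|\lesssim d\sqrt{Q_0}.$$

The matrix $H-AP_F$ has range in $U$, so its rank is at most $k$. Therefore (5) implies

$$\tfrac dK\big|\operatorname{tr}\big(W_0^\top(H-AP_F)W_0\big)\big|\lesssim\sqrt{dK}\,\|H-AP_F\|.$$

Now choose $C_1$ large. By (11), (12) and $K\le d$, the two bounds on $D$ in (6) hold. Since $P_FW_0=W_0$, we also obtain from (5) that

$$\tfrac14\operatorname{tr}A-\Lambda/2\ \le\ S\ \le\ \tfrac94\operatorname{tr}A+\Lambda/2.\tag{13}$$

*Step 4: stopping.* One round increases $\ell$ by at most $1/\gamma\le\Lambda$. When $\ell$ first reaches $13\Lambda$, inequalities (9) and (13) give $S\ge\Lambda$. So $\ell$ never exceeds $14\Lambda$. When the batch ends, (13) gives $\operatorname{tr}A\ge2\Lambda/9$. $\square$

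**Lemma B.5** (Number of Batches). *On the good event, there are at most $K$ phases, each with at most $K$ batches.*

*Proof.* Within a phase, let $W_j$ be the iterate after batch $j$. The columns of $W_{j-1}$ lie in the space $F$ of that batch. Hence

$$W_j=(I+A_j/\Lambda)W_{j-1}+D_jW_{j-1}/\Lambda,\qquad\|W_{j-1}\|<8.\tag{14}$$

If $U=\{0\}$, no batch ends, by (6). Otherwise, regard $\Phi_j=(I+A_j/\Lambda)\cdots(I+A_1/\Lambda)$ as an operator on $U$. It satisfies $\|\Phi_j^{-1}\|\le1$ and $\det\Phi_j\ge(6/5)^j$. Unrolling (14) gives

$$P_UW_j=\Phi_j\Big(P_UW_0+\sum_{i\le j}\Phi_i^{-1}P_UD_iW_{i-1}/\Lambda\Big).$$

For $j\le K$, the sum has norm at most $\frac15\sqrt{K/d}$. By (5), the bracket maps onto $U$ with least singular value at least $0.3\sqrt{K/d}\ge1/\sqrt d$. Thus

$$\|W_j\|\ge\|\Phi_j\|/\sqrt d\ge(6/5)^{j/k}/\sqrt d.$$

This exceeds $8$ at $j=K$, which bounds the number of batches in a phase.

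To count phases, put $X=P_{V^\perp}B$ and $\Gamma=X^\top X+I/(4T^2)$. Suppose a phase ends after batch $j$ by adding $e=W_jv/\|W_j\|$, where $v$ is a top right singular vector. By (14),

$$\Big\|e-\frac{1}{\Lambda\|W_j\|}\sum_{i\le j}A_iW_{i-1}v\Big\|\le\frac{3+1/5}{8}\le\frac12.$$

Every residual is $Xw_m$ with $\|w_m\|\le1$, and the coefficients in (8) total at most $T/\gamma$ over the phase. So the subtracted vector equals $Xw$ for some $\|w\|\le T/(\gamma\Lambda)\le T$.

Adding $e$ replaces $\Gamma$ by $\Gamma-X^\top ee^\top X$. This multiplies its determinant by

$$1-e^\top X\Gamma^{-1}X^\top e=\min_{w}\Big\{\|e-Xw\|^2+\frac{\|w\|^2}{4T^2}\Big\}\le\frac12.$$

The eigenvalues of $\Gamma$ always lie in $[1/(4T^2),\,1+1/(4T^2)]$. Hence at most $k\log_2(1+4T^2)<K-1$ vectors are added. In particular, the cap in step 5 is never reached. $\square$

*Proof of Theorem 5.1.* We have $\|\theta_t-\hat\theta_t\|^2=\|x_t\|^2+\|P_V\theta_t-\hat\theta_t\|^2$. On the good event there are at most $K^2$ batches. In each, the terms $\beta/i$ sum to at most $2ML^2\beta$. By Lemmas B.3 and B.4, the sum of (4) over all rounds is at most a constant times

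$$\gamma T+K^2L^2M\beta+K^2\Lambda+K^2L^2M/\gamma.\tag{15}$$

By (2), this is

$$O\Big(L^2\Big[K\sqrt{MT}+K^{5/2}\big(d\sqrt T+M^{1/3}\sqrt{dT}\big)+K^{7/2}M\sqrt d\Big]\Big).$$

The complement of the good event contributes $O(1)$ to the expectation. $\square$

## C PROOF OF PROPOSITION 5.1

Use the common norm as the level $\rho$ in every round. Set

$$\alpha=\tfrac14,\qquad\beta=1,\qquad\gamma=\sqrt{K^5(d^2+M)/T},\qquad\Lambda=C_1K^3L\Big(\frac{d^2+d\sqrt M}{\gamma}+M\Big).$$

Only two steps of Appendix B need a new justification.

The first is (4). If $\rho\le\gamma_t$, the round's regret is at most $2\gamma_t$. Otherwise $\delta_t\rho=\gamma_t$ and

$$\|\theta\|-\langle u,\theta\rangle=\tfrac\rho2\|\theta/\rho-u\|^2\le2\|\theta-\hat\theta\|^2/\rho.$$

The second is (11). All ages in a batch are now determined when it starts. For each fixed end time, (10) therefore equals $\sum_tb_tx_t\nu_t^\top$ with predetermined $b_t\in[0,1]$. Lemma B.1, applied for each end time, bounds this by $O(K\sqrt{\Lambda/\gamma})$. So (11) holds without the term in $\eta$.

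Inequality (12) and the bounds $12ML\le\Lambda$ and $1/\gamma\le\Lambda$ hold for the new parameters. The result follows from (15), using $d\sqrt M\le d^2+M$ and $M\le\sqrt{MT}$. $\square$

## D LOWER BOUNDS IN SECTION 5

Draw $b$ uniformly from $\{\pm d^{-1/2}\}^d$. Set $\theta_m=\sigma_m\Delta b$, with independent uniform signs $\sigma_m$ and $\Delta\le1/2$. We may condition on the algorithm's random seed and treat it as deterministic.

We first run rule (1) with an unlimited supply of tasks, extending the algorithm arbitrarily beyond task $M$. The *transcript* consists of the rewards and departure indicators. Let $\mathbb P_b$ be its law given $b$, averaged over the signs. Let $\mathbb P_0$ be the law under which rewards are fair signs and departures are Bernoulli$(\kappa)$, all independent.

Put $\mu_t=\Delta\langle a_t,b\rangle$. Define functions of $b$ and the transcript by $s_1=0$ and

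$$s_t'=\frac{s_t+r_t\mu_t}{1+r_t\mu_ts_t},\qquad s_{t+1}=\begin{cases}0&\text{after a departure,}\\ g(s_t')&\text{otherwise.}\end{cases}$$

If the active task has sign $\sigma$, its score is $\sigma s_t$.

**Lemma D.1** (Departures Reveal Nothing About $b$). *Under $\mathbb P_b$, the reward $r_t$ has mean $\mu_ts_t$ given the past transcript. Given also $r_t$, a departure has probability exactly $\kappa$.*

*Proof.* We show by induction that the active sign has posterior mean $s_t$. This holds when a task arrives. If it holds in round $t$, the reward has mean $\mu_ts_t$, and Bayes' rule updates the posterior mean to $s_t'$.

Multiply the posterior probability $(1+\sigma s_t')/2$ by the probabilities of leaving and staying in (1). This gives

$$\Pr(\sigma,\text{leave})=\frac{\kappa+\sigma c(s_t')}{2},\qquad\Pr(\sigma,\text{stay})=(1-\kappa)\frac{1+\sigma g(s_t')}{2}.$$

The first expression sums over $\sigma$ to $\kappa$. The second shows that a task which stays has posterior mean $g(s_t')$. $\square$

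**Lemma D.2** (Sixth-Order Information Bound). *For every $b$,*

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_b)\lesssim\kappa^{-2}\sum_t\mathbb E_0[\mu_t^6].$$

*Proof.* By Lemma D.1 and $|\mu_ts_t|\le1/2$,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_b)=-\tfrac12\sum_t\mathbb E_0\log(1-\mu_t^2s_t^2)\le\sum_t\mathbb E_0[\mu_t^2s_t^2].\tag{16}$$

We bound this sum with the potential $\phi(s)=s^4+\kappa|s|^3$. Condition on the past and drop the index $t$. We have $(1-\kappa)|g(s')|=(|s'|-\kappa)_+$ and $|g(s')|\le|s'|$. Averaging over the departure therefore gives

$$\mathbb E_0[\phi(s_{t+1})\mid s']\le(|s'|-\kappa)_+\,s'^2\,(|s'|+\kappa)\le s'^4\,\mathbb 1\{|s'|>\kappa\}.\tag{17}$$

Next, $s'-s=r\mu(1-s^2)/(1+r\mu s)$. Since $r$ is a fair sign,

$$|s'-s|\le2|\mu|,\qquad s\,\mathbb E_0[s'-s]=-\frac{\mu^2s^2(1-s^2)}{1-\mu^2s^2}\le0.$$

If $|s|\ge|\mu|$, then $|s'|\le3|s|$, and Taylor's theorem gives $\mathbb E_0[s'^4]\le s^4+216\mu^2s^2$. If $|s|<|\mu|$, then $|s'|\le3|\mu|$, and the right side of (17) is at most $s'^6/\kappa^2\le729\mu^6/\kappa^2$. In both cases,

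$$\mathbb E_0[\phi(s_{t+1})]-\phi(s)\le216\mu^2s^2+729\mu^6/\kappa^2-\kappa|s|^3.$$

By considering whether $\kappa|s|\ge217\mu^2$, we see that

$$217\mu^2s^2\le\kappa|s|^3+217^3\mu^6/\kappa^2.$$

So the expected change of $\phi$ is at most $-\mu^2s^2+O(\mu^6/\kappa^2)$. Sum over $t$, using $\phi(s_1)=0$ and $\phi\ge0$, and apply (16). $\square$

*Proof of Theorem 5.2.* We compare two joint laws of $b$ and the transcript. The true law uses $\mathbb P_b$, and the null law uses $\mathbb P_0$. Under the null law, every action is independent of $b$. Each of the following conditions makes their total variation distance at most $1/16$.

*First condition:* $\Delta\le\Delta_1:=c_0M^{1/3}\sqrt{d/T}$, for a small absolute constant $c_0$. Under the null law, $\mathbb E\mu_t^6\le15\Delta^6/d^3$. By Lemma D.2, the divergence between the joint laws is

$$O\Big(\frac{T\Delta^6}{d^3\kappa^2}\Big)=O\Big(\frac{T^3\Delta^6}{d^3M^2}\Big)=O(c_0^6).$$

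Pinsker's inequality gives the claim.

*Second condition:* $\Delta\le\Delta_2:=\kappa\sqrt{d/(2\log(32T))}$. If $|\mu_t|\le\kappa$ for all $t$, then $s_t=0$ for all $t$. By Lemma D.1, the two laws agree on this event. By Hoeffding's inequality, its complement has null probability at most $2Te^{-d\kappa^2/(2\Delta^2)}\le1/16$.

Take $\Delta=\min\{1/2,\max\{\Delta_1,\Delta_2\}\}$, and let

$$Y=\frac1T\sum_t\big(1-|\langle a_t,b\rangle|\big)\in[0,1].$$

Then $\mathrm{Regret}(T)\ge\Delta TY$. Under the null law, $\mathbb EY\ge1-d^{-1/2}$.

Finally, we restore the limit of $M$ tasks. The limited and unlimited processes agree unless the latter has at least $M$ departures. By Lemma D.1 and Markov's inequality, this has probability at most $T\kappa/M=1/16$. In the actual process, therefore,

$$\mathbb EY\ge1-2^{-1/2}-\tfrac1{16}-\tfrac1{16}\ge\tfrac18.$$

Average over the algorithm's seed. Some fixed choice of $b$ and the signs then has expected regret at least $\Delta T/8$, which is the stated bound. $\square$

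For completeness, we prove the two classical terms under our bounded-reward assumption. The argument is the standard hypercube method; compare Rusmevichientong & Tsitsiklis (2010) and Yang et al. (2020).

**Lemma D.3** (Classical Terms). *Even for $k=1$ and fixed orders, the minimax regret is $\Omega(\min\{T,d\sqrt T\}+\sqrt{MT})$.*

*Proof.* Use one task $\Delta b$, with $b$ as above, rewards in $\{\pm1\}$, and $\Delta=\min\{1/2,d/(4\sqrt T)\}$. Sign variables with means $v,v'\in[-1/2,1/2]$ have divergence at most $\frac43(v-v')^2$.

Compare with the instance in which $b_j$ is replaced by zero. This bounds the mutual information between $b_j$ and the transcript, given the other coordinates, by $\frac{4\Delta^2}{3d}\sum_t\mathbb Ea_{t,j}^2$. Pinsker's and Jensen's inequalities, summed over $j$, yield

$$\mathbb E\big\|\mathbb E[b\mid\text{transcript}]\big\|^2\le\frac{8T\Delta^2}{3d^2}\le\frac16.$$

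Thus $\mathbb E\langle a_t,b\rangle\le1/2$, and the regret is at least $\Delta T/2$.

For the second term, play $M$ independent copies of the one-dimensional instance along a common axis, each for $\lfloor T/M\rfloor$ rounds. Each copy costs $\Omega(\sqrt{T/M})$, and any remaining rounds have nonnegative regret. The larger of the two lower bounds is at least half their sum. $\square$
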